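# Nearly Tight Iteration Bounds for Least Trimmed Squares in Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Least Trimmed Squares (iLTS) ranks items from $N$ paired comparisons by alternately fitting scores and discarding the $K$ largest residuals. Xu et al. (2017) proved that it terminates, with no polynomial bound. In this paper we determine, up to a factor $N^{o(1)}$, how many times it can change the scores when a pair may be compared repeatedly. The worst case is $N^{2+o(1)}$ for dichotomous data, $N^{3+o(1)}$ for real-valued data, and $N^{2+o(1)}\min\{b,N\}$ for $b$-bit integer data. The lower bounds hold from the standard initialization under every tie-breaking rule. The upper bounds hold whenever the retained graphs stay connected, and for all runs if a non-unique fit is resolved by taking the solution nearest to the previous one.

## 1 Introduction

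Paired comparison is a standard way to collect subjective judgments from a crowd, and least squares on the comparison graph is a standard way to turn them into scores [10]. Since some judgments are grossly wrong, Xu, Yan, Huang, Xiong, Huang and Yao [17] proposed to use Least Trimmed Squares (LTS), computed by an alternating procedure called iLTS. Its iteration is the concentration step of Rousseeuw and Van Driessen [13]. The case for iLTS rests on speed: in the experiments of [17] it is tens of times faster than Huber-LASSO. However, their convergence theorem states only that the number of steps is finite, and counting retained sets gives the bound $\binom NK$.

Other analyses do not close this gap. Fast convergence of iterative trimming is known under assumptions on the design and the corruption, for regression [2, 14] and for translation synchronization [9]. The running time bounds of exact LTS algorithms are exponential in the dimension [11, 12]. Worst-case iteration counts are better understood for related dynamics. The $k$-means method has bounds that depend on the spread of the data in one dimension [8], and is exponential in general [1, 16]. Symmetric threshold networks can have exponentially long transients [6], and unweighted majority dynamics can take a nearly quadratic number of rounds [3]. We know of no earlier polynomial upper bound, or superlinear lower bound, for iLTS on general comparison graphs.

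In this paper we show how far the convergence theorem of [17] can be improved. The contributions are as follows:

1. We prove that iLTS changes the scores $O(N^2\log N)$ times on data from a fixed integer rating scale, and $O(KN^2\log N)$ times on arbitrary real data. Non-unique fits are resolved as in Algorithm 1.

2. We construct $\pm1$ data on which it changes the scores $N^{2-o(1)}$ times.

3. We construct real-valued data on which it changes the scores $N^{3-o(1)}$ times, and obtain nearly matching bounds at every intermediate precision.

## 2 METHODOLOGY

In this section we describe the algorithm and state the results. The examples are built in Section 3, and the proofs are given in Appendix A.

### 2.1 Robust Ranking by iLTS

The $N$ comparisons are the edges of a connected multigraph on $n$ items. Parallel edges come from different raters. A comparison $e$ from item $i$ to item $j$ has a value $Y_e$ and a design vector $x_e=\mathrm e_i-\mathrm e_j$. Its residual at scores $s\in\mathbb R^n$ is $Y_e-x_e\cdot s$.

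> **Algorithm 1 (iLTS).** Input: $Y$ and $0\le K<N$. Let $J_0$ contain all comparisons and let $s^{-1}=0$. For $k=0,1,\dots$:
>
> *Fit.* Let $s^k$ be the minimizer of $\sum_{e\in J_k}(Y_e-x_e\cdot s)^2$ nearest to $s^{k-1}$.
>
> *Trim.* Let $J_{k+1}$ consist of $N-K$ comparisons with the smallest absolute residuals at $s^k$.

Comparisons in $J_k$ are *retained*, and the others are *trimmed*. Step $k$ is a **move** if $s^{k+1}\ne s^k$.

**Remark 1.** In [17] the fit is the minimizer of least norm. The two rules coincide as long as the retained graphs are connected, that is, as long as the retained data determine a ranking. This holds in all our examples, and on every input satisfying the condition $\eta=0$ of [17].

**Remark 2.** In [17] the loop ends when a retained set repeats, and ties are resolved in favor of unseen sets. For $Y=0$ this visits all $\binom NK$ sets without changing the scores, so we count moves. At the first step that is not a move, $s^k$ and $J_{k+1}$ are each optimal for the other. They then form a coordinatewise minimum in the sense of [17].

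### 2.2 Upper Bounds

Write $r^k_e=Y_e-x_e\cdot s^k$ and $f_k=\sum_{e\in J_k}(r^k_e)^2$. The sequence $f_k$ is non-increasing. The next lemma shows that every move comes with definite progress, measured over two steps.

**Lemma 1.** *If step $k\ge1$ is a move, then $f_{k-1}\ge\left(1+\frac1{4N^2}\right)f_{k+1}$.*

**Theorem 1 (Convergence of iLTS).** *Under any tie-breaking, Algorithm 1 makes*

1. *$O(N^2\log(NR))$ moves if the values are integers of magnitude at most $R$;*
2. *$O(KN^2\log N)$ moves if the values are arbitrary real numbers.*

**Remark 3.** The second bound does not depend on the values. Its proof follows the arc-fixing idea from minimum-cost flow [15, 5]: whenever $f_k$ falls by a suitable polynomial factor, one more comparison is trimmed forever.

### 2.3 Lower Bounds

In the next two theorems, $C$ is an absolute constant and $N$ is sufficiently large. Each conclusion holds under every tie-breaking. All retained graphs are connected, and the stated number of moves occurs before any retained set repeats. The theorems therefore apply to iLTS exactly as it is stated in [17].

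**Theorem 2 (Dichotomous data).** *There are at most $N$ comparisons with values in $\{-1,+1\}$, and a number $K$, on which iLTS makes at least $N^2\,2^{-C\sqrt{\log N}}$ moves.*

**Theorem 3 (Real-valued data).** *For every integer $1\le M\le N$, there are at most $N$ comparisons with integer values of magnitude at most $N^{CM}$, and a number $K$, on which iLTS makes at least $MN^2\,2^{-C\sqrt{\log N}}$ moves. At most $K$ of the values are nonzero.*

**Corollary 1.** *For $b\ge1$, let $T(N,b)$ be the largest number of moves of Algorithm 1 on at most $N$ comparisons with integer values of magnitude at most $2^b$. Then*
$$N^2\min\{b,N\}\,2^{-O(\sqrt{\log N})}\le T(N,b)\le O\!\left(N^2\min\{b,N\}\log N\right).$$
*For real values the largest number of moves is $N^{3+o(1)}$.*

**Remark 4.** The data of Theorem 3 follow the outlier model of [17] with true scores zero, no noise, and at most $K$ outliers. Thus slow convergence needs neither noise nor an underestimate of the number of outliers.

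## 3 EXAMPLES

The examples have three layers, each contributing a factor $N^{1-o(1)}$. A *counter* makes many small moves. Many *cells* each restart the counter once. For real-valued data, *rings* reuse the same cells at many numerical scales. Counters appear in lower bounds for threshold networks [6], and restarting gadgets in those for $k$-means [1, 16]. The additional difficulty here is that every unit of weight costs one comparison, and we can afford to lose only a factor $N^{o(1)}$ in total.

We use the electrical reading of least squares. A retained comparison is a unit resistor with electromotive force (EMF) $Y_e$. Its residual is its current, and the normal equations are Kirchhoff's current law. Parts of the graph that share only one item are fitted independently.

A *bundle* is a set of parallel comparisons. A *wire* of resistance $R$ is a path of 20 bundles of $20/R$ comparisons each. Values are zero unless stated otherwise, and residuals are compared in absolute value.

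Let $L$ be a large integer. All asymptotic notation refers to $L\to\infty$. Put
$$B=2^L,\quad S=B^L,\quad \Gamma=6B+22,\quad Q_0=12B\sum_{j=1}^L7^j,\quad Q=6Q_0+6,$$
$$W=Q^5\Gamma^L,\quad u_j=\Gamma^j/W,\quad m=Q-(12B\,7^L+Q_0+1),\quad \rho=1-\tfrac14Q^{-5}.$$
Then $S=2^{L^2}$, $Q=2^{O(L)}$ and $W=S\,2^{O(L)}$. Also $\Gamma\le Q$, $u_L=Q^{-5}$ and $2Q/3<m<Q$.

### 3.1 The Counter

We begin with an abstract system of switches $(j,i)$, where $1\le j\le L$ is the *level* and $1\le i\le4B$. Switch $(j,i)$ has the following parameters.

| $i \bmod 4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| $a_i$ | 2 | 1 | 2 | 1 |
| $c_i$ | $+1$ | $+1$ | $-1$ | $-1$ |
| $\gamma_{j,i}$ for $j\ge2$ | $-0.5$ | $6B+13.5$ | $6B+21.5$ | $7.5$ |
| $\gamma_{1,i}$ | $-0.5$ | $-0.5$ | $6B+21.5$ | $6B+21.5$ |

A state $\sigma$ assigns 0 (off) or 1 (on) to each switch. Its *loads* are
$$\ell_j=\sum_i a_i\sigma_{j,i}+7\sum_i a_ic_i\sigma_{j+1,i}\qquad(0\le j\le L),$$
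where nonexistent levels contribute zero. Let $\kappa_j=14$ for $j<L$ and $\kappa_L=0$. The *signal* of switch $(j,i)$ and the *alarm signal* are the affine functions
$$\Phi_{j,i}(\ell)=\Gamma^j\Big(\ell_j-\kappa_j-\sum_{i'<i}a_{i'}\Big)+c_i\Gamma^{j-1}(\ell_{j-1}-\gamma_{j,i}),\qquad \Phi_*(\ell)=\Gamma^L\left(\ell_L-6B+\tfrac12\right).$$
Start from $\sigma^0=0$. In $\sigma^{k+1}$, exactly those switches are on whose signal at $\sigma^k$ is positive.

**Lemma 2.** *The alarm signal first becomes positive at a time $\tau\ge S$. At that time, the alarm signal and all signals of level $L$ are at least $\Gamma^L/2$, and all other signals are negative.*

We now realize this system by comparisons. The items are a root $o$, an item $z$, and items $j^+,j^-$ for $0\le j\le L$. Using two copies of an item to handle signs is the familiar double cover [7]. There are four kinds of comparisons.

- **Anchors.** Each $j^\pm$ is joined to $o$ by $7^j/u_j$ comparisons, and $z$ is joined to $o$ by $Q^2W$ comparisons.
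- **Contacts.** Switch $(j,i)$ has two bundles of size $a_i7^j$ and value $1-\Phi_{j,i}(0)/W$. One goes from $j^+$ to $(j-1)^{-c_i}$, and the other from $(j-1)^{c_i}$ to $j^-$. The alarm has one bundle from $L^+$ to $o$, of size $Q_0+2$ and value $1-\Phi_*(0)/W$.
- **Decoys.** Each contact bundle has a parallel bundle of the same size and direction, with value $-1-Q^{-3}$.
- **Pool.** One bundle of size $2Q_0+2$ and value 1 goes from $z$ to $o$.

The contacts, decoys and pool are the *live* comparisons. There are exactly $Q$ of them. We normalize $s_o=0$ and allow two perturbations, which will arise later.

- **(P1)** The residual of a live bundle of value $y$ may be $(1+O(u_0/Q))\,(y-x_e\cdot s+O(u_0/Q))$.
- **(P2)** The normal equation at each item other than $o$ may contain an extra term $O(Q^{-2})$.

**Lemma 3.** *Suppose that all anchors are retained, and allow (P1) and (P2).*

1. *Whichever live comparisons are retained, all scores are $O(Q^{-4})$ and all live residuals have magnitude $1+O(Q^{-3})$.*
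2. *Start with all live comparisons retained, and repeatedly fit and trim the $m$ largest live residuals. The first $\tau$ steps are moves. At fits $0,\dots,\tau-1$, the $m$ largest live residuals are at least $1-o(Q^{-5})$. At fit $\tau$, exactly $m-1$ live residuals are at least $1-o(Q^{-5})$, and the rest are at most $1-\frac12Q^{-5}+o(Q^{-5})$.*

So the counter holds $m$ trimming places while it runs. When it finishes, it gives up one place to a comparison with residual $\rho$.

### 3.2 Cells

A *cell* with integer parameter $\alpha\ge1$ and *strength* $\lambda$ has four main items $v_0,\dots,v_3$ and the following branches:

- wires $v_0v_1$, $v_1v_2$ and $v_3v_0$, of resistances $1/(\alpha m)$, $1/m$ and $2/m$;
- a bundle $D$ of size $m$ from $v_2$ to $v_3$;
- a bundle $Z$ from $v_1$ to $v_3$ and a bundle $A$ from $v_3$ to $v_0$, each of size $\alpha m$.

One bundle of the wire $v_0v_1$ has value $U=(4+1/\alpha)\lambda$.

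**Lemma 4.** *Suppose that the wires of a cell are retained. Their residuals are at most $\lambda/4$, and the other residuals are as follows.*

| State | Trimmed | Residual of $D$ | Residual of $A$ | Residual of $Z$ |
|---|---|---|---|---|
| fresh | nothing | $\frac{4\alpha+1}{6\alpha+1}\lambda\in(\frac23\lambda,\frac57\lambda]$ | twice that of $D$ | twice that of $D$ |
| armed | $A,Z$ | $\lambda$ | $2\lambda$ | $2\lambda$ |
| lit | $A,Z$, one member of $D$ | $\ge(1+\frac1{2m})\lambda$ | $\ge1.6\lambda$ | $\ge1.6\lambda$ |
| open | $D,Z$, possibly $A$ | $U$ | $0$ | $U$ |

An armed cell that receives one trimming place takes the other $m-1$ from the counter, which resets the counter. The cell then hands back the places held by $A$.

### 3.3 Dichotomous Data

Join one counter and $S$ cells with $\alpha=1$ and $\lambda=\rho$ by identifying each $v_0$ with $o$. Set $K=m+2mS$. We now make every value $\pm\frac13$. Multiplying by 3 then gives dichotomous data.

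A *source* of width $\Omega$ is a path of 20 bundles, each of $\Omega$ comparisons with values $\pm\frac13$. Its resistance is $20/\Omega$. Its EMF is the sum of the 20 bundle means, and can be set within $1/\Omega$ of any number in $[-6,6]$. We use $\Omega=Q^2W$ in the counter and $\Omega=Q^7$ in the cells, and make three replacements.

1. Each live bundle, and each bundle $D$, $A$ or $Z$, of value $y$ becomes a bundle of the same size and value $\frac13$, in series with a source for $y-\frac13$.
2. The value $U$ in each cell is replaced by a source for $U$ in series with the wire $v_0v_1$.
3. Each bundle of an anchor or wire has even size. Half of its members get the value $+\frac13$, and half get $-\frac13$.

### 3.4 Real-valued Data

This example uses the gadgets of Sections 3.1 and 3.2 without those replacements. It has $M\le S$ *stages*. Put
$$K=Q^2S,\qquad \beta=Q^6K,\qquad \Lambda=\tfrac52\rho\beta,\qquad t_i=\Lambda^{-i}.$$
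The number $\Lambda$ is an integer because $Q$ is even. Stage $i$ works at scale $t_i$.

**Counters.** Each stage has its own live comparisons, with values multiplied by $t_i$, but the items and anchors are shared. Take a complete $B$-ary tree of depth $L$, and place an anchored pair $j^+,j^-$ at each node of depth $j$. Assign distinct leaves to the stages. Counter $i$ uses the pairs on the path to its leaf, together with common items $z$ and $o$.

**Private cells.** Stage $i$ has a *starter*, which is a cell with $\alpha=1$ and strength $2t_i$. It also has a *stopper*, which is a cell with $\alpha=2000$ and strength $(1-\frac13Q^{-5})t_i$.

**Rings.** There are four rings. One serves stage 1 only, and the other three serve the stages $i\ge2$ according to $i\bmod3$. A ring is a cycle formed by joining the following parts in series.

- $S$ cells with $\alpha=1$ and all values zero, each entered at $v_0$ and left at $v_1$.
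- $K$ units, each with two parallel branches. One branch is a wire of resistance $1/m$. The other is a wire of resistance 5 followed by a single comparison, called a *spare*.
- $\beta$ wires of resistance $1/m$. A bundle of size $m$, the *shunt*, is placed across the first $\beta/4$ of them.
- For each stage $i$ served, a *battery* in parallel with a *bypass*. The battery is a bundle of size $1000m$. Half of its members have value $2t_{i-1}+0.9t_i$, and half have value $2t_{i-1}-0.9t_i$. The bypass is a bundle of size $20m$. Stage 1 has no bypass.

Each ring and each private cell is attached by identifying one of its items with $o$.

### 3.5 Discussion

The three layers correspond to the three factors $N$ in the proof of Theorem 1. At trimming threshold $t$, a move may gain as little as order $t^2/N$. The objective may be as large as $Nt^2$. The threshold may pass through as many as $K$ separated scales. Theorem 3 shows that all three losses can occur in one run. The examples compare some pairs very many times, and they do not determine the worst case when the number of raters is bounded.

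## 4 CONCLUSIONS

We have shown that the finite convergence of iLTS improves to a polynomial bound on the number of moves. The best exponent is 2 for dichotomous data and 3 for real-valued data. A factor $2^{O(\sqrt{\log N})}$ remains between our bounds. We have not bounded runs in which the retained graph becomes disconnected and the least-norm rule recenters its components.

## A Proofs

### Proof of Lemma 1

Put $d^k=s^{k+1}-s^k$ and
$$q_k=\sum_{e\in J_{k+1}}(x_e\cdot d^k)^2,\qquad \delta_k=f_k-\sum_{e\in J_{k+1}}(r_e^k)^2\ge0.$$
By Pythagoras, $f_k-f_{k+1}=\delta_k+q_k$. The normal equations give
$$g:=\sum_{e\in J_{k+1}}r_e^kx_e=\sum_{e\in J_{k+1}}(x_e\cdot d^k)x_e,\qquad\text{so}\qquad \|g\|_\infty\le\sqrt{Nq_k}.\tag{1}$$
If $g=0$, then $s^k$ is already a minimizer for $J_{k+1}$ and step $k$ is not a move.

By the nearest-solution rule, $d^k$ has mean zero on each component of $J_{k+1}$. On a component, both the oscillation and the largest absolute entry of $d^k$ are therefore at most the sum of $|x_e\cdot d^k|$ over its edges. By Cauchy–Schwarz, for every $k\ge0$,
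$$\|r^{k+1}-r^k\|_\infty\le\sqrt{Nq_k},\tag{2}$$
where the norm includes the trimmed comparisons.

Now let $k\ge1$ be a move, and put $t=\max_{e\in J_{k+1}}|r^k_e|>0$. We claim that one of $\delta_k$, $q_{k-1}$, $q_k$ is at least $t^2/(4N)$. Suppose that the first two are smaller.

The sets $J^-=J_k\setminus J_{k+1}$ and $J^+=J_{k+1}\setminus J_k$ have equal size. We have $|r^k_e|\ge t$ on $J^-$ and $|r_e^k|\le t$ on $J^+$. Hence
$$\phi:=\sum_{J^-}|r_e^k|-\sum_{J^+}|r_e^k|=\sum_{J^-\cup J^+}\big||r_e^k|-t\big|\le\frac{\delta_k}t<\frac t2.$$
So $|r_e^k|>t/2$ on $J^-\cup J^+$. On this set, (2) shows that $r_e^{k-1}$ and $r_e^k$ have the same sign $\varepsilon_e$. Define the integer vector
$$w=\sum_{J^-}\varepsilon_ex_e-\sum_{J^+}\varepsilon_ex_e.$$
Since $\sum_{J_k}r_e^kx_e=0$, we have $\|g+tw\|_\infty\le\phi$.

Suppose that $w=0$. Then $\sum_{J^-}\varepsilon_e(Y_e-x_e\cdot s)-\sum_{J^+}\varepsilon_e(Y_e-x_e\cdot s)$ does not depend on $s$. Evaluating it at $s^k$ and at $s^{k-1}$ gives
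$$\phi=\sum_{J^-}|r_e^{k-1}|-\sum_{J^+}|r_e^{k-1}|\le0,$$
because the previous trimming retained $J^-$ and trimmed $J^+$. Then $g=0$, a contradiction.

Thus $\|w\|_\infty\ge1$ and $\|g\|_\infty>t/2$. By (1), $q_k>t^2/(4N)$, which proves the claim. The lemma follows because $f_{k+1}\le Nt^2$. ∎

### Proof of Theorem 1

Applying Lemma 1 to every second move shows that any $8N^2$ consecutive moves at least halve the objective. No move occurs once the objective is zero.

**Part 1.** We have $f_0\le NR^2$. If $f_k>0$, some cycle of $J_k$ has a nonzero signed sum of values. This sum is an integer and equals the signed sum of the residuals on the cycle, so $f_k\ge1/N$. Hence there are $O(\log(NR))$ halvings.

**Part 2.** We may assume $K\ge1$, since otherwise there are no moves. The objective takes finitely many values, so the residuals eventually equal a fixed vector $r^\infty$. By (2) and the halving property,
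$$\|r^l-r^\infty\|_\infty\le8N^2\sqrt{Nf_l}\sum_{i\ge0}2^{-i/2}\le28N^{5/2}\sqrt{f_l}.$$
So every $e\in J_l$ satisfies $|r_e^\infty|\le29N^{5/2}\sqrt{f_l}$.

On the other hand, $s^k$ is optimal for $J_k$, so some $e\in J_k$ has $|r_e^\infty|\ge\sqrt{f_k/N}$. This comparison lies in no $J_l$ with $f_l<f_k/(841N^6)$. Thus, from any time with $f_k>0$, a further $O(N^2\log N)$ moves cause a currently retained comparison to be trimmed forever. This can happen at most $K$ times. ∎

### Proof of Lemma 2

Consider states in which, at each level $j$, exactly the first $p_j$ switches are on. Let $P(p)=\sum_{i\le p}a_i$. For $j<L$, define the *drive* of level $j$ as $d_j=\sum_{i\le p_{j+1}}a_ic_i$. It equals $0,2,3,1$ when $p_{j+1}\equiv0,1,2,3\pmod4$, respectively. Put $d_L=2$. Then
$$\ell_j-\kappa_j=P(p_j)+7(d_j-2).$$

All loads lie in $[0,6B+21]$, so $|\ell_{j-1}-\gamma_{j,i}|<\Gamma$. Therefore switch $(j,i)$ has a positive signal exactly in the following two cases:

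- $\ell_j-\kappa_j>P(i-1)$;
- $\ell_j-\kappa_j=P(i-1)$ and $c_i(\ell_{j-1}-\gamma_{j,i})>0$.

In particular, the next state has the same prefix form. We obtain four rules.

- **(a)** Under drive 2, a level with $p_j<4B$ advances by one, with two exceptions for $j\ge2$. At $p_j\equiv1$ it waits until $p_{j-1}=4B$, since then $\ell_{j-1}=P(p_{j-1})+14$. At $p_j\equiv3$ it waits until $p_{j-1}=0$, since then $\ell_{j-1}=P(p_{j-1})+7$.
- **(b)** Under drive 2 or 3, a level at $4B$ stays there.
- **(c)** Under drive 0 or 1, a level at 0 stays there.
- **(d)** Under drive 1, a level at $4h>0$ goes to $4h-4$, provided that $j=1$ or $p_{j-1}=0$.

To check (d), note that $\ell_j-\kappa_j=6h-7$. For $h=1$ this is negative. For $h\ge2$ it equals $P(4h-5)$, and switch $4h-4$ stays on because $\ell_{j-1}=0$.

We claim the following by induction on $j$. If levels $1,\dots,j$ start at 0 and level $j$ is held at drive 2, then it first reaches $4B$ after some number $\tau_j$ of steps, and all lower levels are then at 0. By (a), $\tau_1=4B$. For $j\ge2$, level $j$ passes from $4h$ to $4h+4$ as follows.

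1. It advances to $4h+1$ in one step.
2. It waits $\tau_{j-1}$ steps while level $j-1$ climbs to $4B$.
3. It advances twice, while level $j-1$ stays at $4B$ by (b).
4. It waits $B$ steps while level $j-1$ returns to 0 by (d).
5. It advances to $4h+4$ in one step.

Outside the second phase, $p_{j-1}$ is a multiple of 4, so the levels below $j-1$ stay at 0 by (c). Hence $\tau_j=B(\tau_{j-1}+B+4)$.

The alarm signal is positive exactly when $p_L=4B$, so $\tau=\tau_L\ge B^L=S$. At that time $\ell_L=6B$ and all other loads vanish. Thus $\Phi_*=\Gamma^L/2$, $\Phi_{L,4B}>\Gamma^L$, and $\Phi_{L,i}>2\Gamma^L$ for $i<4B$. At the lower levels $\ell_j-\kappa_j=-14$, so all their signals are negative. ∎

### Proof of Lemma 3

**Part 1.** Every signal satisfies $|\Phi(0)|\le\Gamma^{L+1}$, so the contacts have values $1+O(Q^{-4})$. Let $\mu$ be the largest absolute score. Each anchor has at least $Q^5$ members. The normal equation at an item attaining $\mu$ gives $Q^5\mu\le O(Q)(1+\mu)$, so $\mu=O(Q^{-4})$. This proves part 1.

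It also shows that the decoys have residuals of magnitude greater than 1. The normal equation at $z$ gives $s_z=O(u_0/Q)$, so the pool has residual $1+o(u_0)$.

**Part 2.** Suppose that the retained live comparisons are the contacts of the switches that are on in a state $\sigma$, together with any part of the pool. By part 1, each retained contact carries current $1+O(Q^{-3})$. The contacts of level $j$ leave $j^+$. Those of level $j+1$ leave $j^+$ when $c_i=1$ and enter it when $c_i=-1$. At $j^-$ all directions are reversed. The normal equations therefore read $(7^j/u_j)\,s_{j^\pm}=\pm7^j\ell_j+O(Q^{-2})$, which gives
$$s_{j^\pm}=\pm u_j\left(\ell_j+O(Q^{-2})\right).\tag{3}$$
If instead all live comparisons are retained, the currents of the contacts and decoys cancel up to a total of $O(Q^{-2})$. Then (3) holds with $\sigma=0$.

By (3), both contacts of switch $(j,i)$ have residual
$$1-\Phi_{j,i}(\ell)/W+o(u_{j-1}),$$
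where we used $Q^{-2}u_j=Q^{-2}\Gamma u_{j-1}=o(u_{j-1})$. Likewise, the alarm contact has residual $1-\Phi_*(\ell)/W+o(u_L)$.

The loads are integers, so $|\Phi_{j,i}|/W\ge u_{j-1}/2$ and $|\Phi_*|/W\ge u_L/2$. Hence contacts with positive signal lie strictly below the pool. Contacts with negative signal, and all decoys, lie strictly above it.

While the alarm signal is negative, between 0 and $Q_0$ live comparisons lie below the pool. We retain $Q-m\in[Q_0+1,2Q_0+1]$ live comparisons, and the pool has $2Q_0+2$ members. So the cut falls inside the pool. By induction, fit $k$ satisfies (3) with $\sigma=\sigma^k$ for all $k\le\tau$. For $k<\tau$, the $m$th largest live residual is that of the pool.

If fits $k$ and $k+1$ were equal for some $k<\tau$, all signals would have the same signs at $\sigma^k$ and $\sigma^{k+1}$. Then $\sigma^{k+1}$ would be a fixed state with negative alarm signal, contrary to Lemma 2. So these steps are moves.

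At fit $\tau$, Lemma 2 shows that the contacts of level $L$ and of the alarm have residuals at most $1-u_L/2+o(u_L)$. There are $12B\,7^L+Q_0+2=Q-m+1$ of them. The other $m-1$ live residuals are at least that of the pool. ∎

### Proof of Lemma 4

Measure resistances in units of $1/m$. The residual of each of $D$, $A$ and $Z$ is the voltage across it.

*Fresh.* The sections from $v_1$ to $v_3$ and from $v_3$ to $v_0$ each have resistance $2/(2\alpha+1)$. The voltage across each is
$$\frac{2U/(2\alpha+1)}{1/\alpha+4/(2\alpha+1)}=\frac{2(4\alpha+1)}{6\alpha+1}\lambda.$$
The bundle $D$ takes half of the voltage from $v_1$ to $v_3$.

*Armed.* There is a single loop, with resistances $1/\alpha,1,1,2$, so the current is $\lambda$.

*Lit.* The resistance of $D$ becomes $1+\nu$, where $\nu=1/(m-1)\le1$. The current is at least $\lambda/(1+\nu/4)\ge0.8\lambda$, and $(1+\nu)/(1+\nu/4)\ge1+\nu/2$.

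*Open.* No current flows, and the whole EMF appears across $D$ and $Z$.

Finally, by the maximum principle [4], the resistive drop along any wire is at most $U\le5\lambda$. It is divided equally among 20 bundles. ∎

### Proof of Theorem 2

**Effect of the replacements.** Replacement 3 does not change the fit, and it changes residuals by at most $\frac13$.

Consider a live bundle with $q$ retained members, in series with its source. Its residual is $(\tilde y-x_e\cdot s)/(1+20q/\Omega)$, where $|\tilde y-y|\le1/\Omega$. The source carries the same total current as the bundle. This is a perturbation of the form (P1).

In a cell, the sources change each resistance by a relative $O(Q^{-6})$ and each EMF by $O(Q^{-7})$. The cell is a circuit with a fixed number of branches of comparable resistance. So the residuals of $D$, $A$ and $Z$ in Lemma 4 change by $O(Q^{-6})$.

Comparisons in sources have residuals at most $\frac23+o(1)$. Those in anchors and wires have residuals at most $\frac13+\frac14+o(1)$. Every trimming below has threshold $1-o(1)$ or more. So all these comparisons stay retained, and the retained graph stays connected.

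**Rounds.** Call a fit *ready* if two conditions hold.

- It was computed with all live comparisons of the counter retained.
- Among the other comparisons, exactly $K-m$ have residual at least $\frac54$, and the rest have residual at most $\rho+o(Q^{-5})$.

By Lemma 4, the initial fit is ready, and the first trimming arms all cells. From a ready fit, as long as an armed cell remains, the algorithm performs the following *round*.

1. It trims the $K-m$ large residuals and the $m$ largest residuals of the counter. By Lemma 4 the large residuals stay large, and by Lemma 3 the counter's $m$ largest exceed all remaining ones. This continues for $\tau$ moves.
2. At the counter's fit $\tau$, only $m-1$ of its residuals exceed $\rho$. The next largest residuals are those of the bundles $D$ in armed cells. Exactly one such comparison is trimmed, so one cell becomes lit.
3. All $m$ members of that bundle $D$ now have residual at least $\rho(1+\frac1{2m})-O(Q^{-6})$. This exceeds $1+O(Q^{-3})$, so they are all trimmed and the whole counter is retained.
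4. The cell is now open. Its bundle $D$ has a large residual, and its bundle $A$ has residual $o(1)$. Both have $m$ members, so the fit is ready again.

Ties only decide which members of a bundle are trimmed and which cell is lit. There are $S$ rounds, so every run makes at least $S\tau\ge S^2$ moves.

**No early stop.** Suppose that a retained set repeats. Repeating the same tie-breaking choices from then on gives a legal periodic run. Its objective is constant, so it makes no further moves. Since every run makes at least $S^2$ moves, that many must have occurred before the repetition.

**Size.** The counter with its sources has $O(Q^3W)$ comparisons, and each cell has $O(Q^7)$. The total is $2^{L^2+O(L)}$. Choose the largest $L$ for which this is at most $N$. Then $S\ge N2^{-O(\sqrt{\log N})}$. ∎

### Proof of Theorem 3

We first show that the example of Section 3.4, with $M\le S$ stages, makes at least $MS^2$ moves.

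The *spent* comparisons of a stage are the live comparisons of its counter, its battery, and the bundles $D$ and $Z$ of its starter and stopper. We say that stage $i$ *opens* at a fit whose trimmed set consists of

- the spent comparisons of all earlier stages;
- bypasses $i-1$ and $i$, where these exist;
- apart from these, only spares, members of cell bundles $D,A,Z$, and the shunt, all in the ring of stage $i-1$.

Stage 1 opens at the initial fit. We show that after stage $i$ opens, the algorithm makes at least $S^2$ moves and then, if $i<M$, stage $i+1$ opens. Rescale so that $t_i=1$. Every trimming in the stage will have threshold above $0.8$. The estimates below hold by induction over the steps of the stage. They show in particular that anchors and wires are never trimmed.

**The shared counter.** Regard $z$ as having depth 0. Let $\mu$ be the maximum of $|s_v|/u_j$ over all depths $j$ and all counter items $v$ of depth $j$.

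An item of depth $j$ meets at most $QB^{L-j}$ comparisons of later counters. Each has residual at most $2/\Lambda+2\Gamma\mu u_j$. Since $B^{L-j}u_j\le Q^{-5}$ and $QS/\Lambda=O(Q^{-7})$, their total contribution to the normal equation is $O(Q^{-3})(1+\mu)$. Counter $i$ contributes at most $Q(2+2\mu Q^{-5})$, and earlier counters are trimmed.

The anchor of an item of depth $j$ has at least $1/u_j$ members. At a maximizing item we therefore get $\mu\le2Q+o(1+\mu)$, so $\mu=O(Q)$. Hence the later counters are a perturbation of the form (P2), and Lemma 3 applies to counter $i$. All anchors and all later counters have residuals $o(1)$.

**The other stages.** The private cells of later stages have residuals $o(1)$. Those of earlier stages are open.

A ring that does not serve stage $i$ has total EMF $O(1)$ and resistance at least $3\beta/(4m)$, so it carries current $O(m/\beta)$. At the opening fit, the ring of stage $i-1$ is cut and carries no current. The residual of bypass $i-1$ is then the total EMF of the later battery and bypass pairs in that ring, which is $o(1)$.

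It follows that all unspent comparisons in these rings have residuals $o(1)$, except for battery and bypass $i+1$. At the opening fit, this bypass has residual $2\cdot\frac{50}{51}+o(1)$ and this battery has residual $\frac2{51}+o(1)$. Once the bypass is trimmed, these become $2+o(1)$ and $o(1)$.

All spent comparisons of earlier stages have residuals at least $\Lambda/2$. For cells this follows from Lemma 4. For counters and batteries, the values have magnitude at least $(1-o(1))\Lambda$, while the score differences are $O(1)$.

**The ring of stage $i$.** Its EMF is $2\Lambda(1+O(1/\Lambda))$, and $2\Lambda=5\rho\beta$. Apart from the $\beta$ wires, it has $O(K)$ parts, each of resistance at most $1/m$. Its current $I$ therefore satisfies
$$\frac Im=(1+O(Q^{-6}))\cdot\begin{cases}20\rho/3&\text{if the shunt is retained,}\\ 5\rho&\text{if the shunt is trimmed.}\end{cases}$$

By the Norton–Thévenin equivalence, a current $I$ fed to a wire of resistance $1/m$ acts on the parallel branches as an EMF $I/m$ behind that resistance. So each cell of the ring obeys Lemma 4 with strength $I/(5m)$. A spare has residual $(I/m)/(6+1/m)$ when retained, and $I/m$ when trimmed.

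Battery $i$ has residuals in $[0.89,0.91]$, and bypass $i$ has residual $(2+o(1))\Lambda$. The wires, the other bypasses and the later batteries of this ring have residuals at most $\frac13+o(1)$.

**Opening.** At the opening fit the shunt is retained, so the $K$ spares of the ring have residual $\frac{10}9+o(1)$. By the estimates above and Lemma 4, the comparisons with larger residuals are exactly the following:

- the spent comparisons of earlier stages, and bypasses $i$ and $i+1$;
- the shunt, whose residual is $\frac{20}3+o(1)$;
- the bundles $A$ and $Z$ of the ring's cells and of the stopper;
- the bundles $A$, $Z$ and $D$ of the starter.

Here we used that $D$ has residual $\frac{20}{21}+o(1)$ in the ring's cells, at most $\frac57$ in the stopper, and $\frac{10}7$ in the starter. The list contains $O(QS)<K$ comparisons. All of them are trimmed, and spares fill the remaining places. In particular, bypass $i-1$ is restored if it exists.

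**Rounds.** At the next fit the shunt is trimmed, and its residual is $(\frac12+o(1))\Lambda$. The ring's cells are armed with strength $\rho+O(Q^{-6})$. The stopper is armed with the smaller strength $1-\frac13Q^{-5}$. Retained spares have residual $\frac56+o(1)$, and trimmed spares have residual $5+o(1)$.

The starter is open, so the $m$ members of its bundle $A$ have residual zero. Every other trimmed comparison has residual above $\frac54$. This fit is therefore ready.

The rounds in the proof of Theorem 2 now apply, and they open the $S$ cells of the ring one at a time. This takes at least $S^2$ moves. One more round lights the stopper, since its strength exceeds $1-\frac12Q^{-5}+o(Q^{-5})$, and then opens it.

**Closing.** When the stopper is open, the $2000m$ members of its bundle $A$ have residual zero. The other $K-2000m$ trimmed comparisons still have residuals above $\frac54$. Next in decreasing order come

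1. the $Q<2m$ live comparisons of counter $i$;
2. the $1000m$ members of battery $i$;
3. the retained spares of the ring.

All other residuals are at most $\frac12$. So counter $i$ and battery $i$ are trimmed completely. Spares fill the remaining places, and there are enough because the ring has $K$ in all. The resulting trimmed set opens stage $i+1$.

Each ring is cut in at most one place at any time, and all anchors and wires are retained. So the retained graphs are connected. Early stopping is excluded as in the proof of Theorem 2.

**Size and values.** The anchors have at most $2(L+1)7^LW+Q^2W$ members. The counters and private cells add $O(QS)$ comparisons, and the rings add $O(\beta m)$. The total is $2^{L^2+O(L)}$. Only $O(QS)<K$ values are nonzero.

Multiplying all values by $6000W\Lambda^M$ makes them integers of magnitude $2^{O(ML^2)}$. Given $N$ and $1\le M\le N$, choose $L$ as in the proof of Theorem 2 and use $\min\{M,S\}\ge MS/N$ stages. This proves the theorem. ∎

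### Proof of Corollary 1

The upper bounds follow from Theorem 1. For the lower bounds, use Theorem 2 if $b<C\log_2N$. Otherwise use Theorem 3 with $M=\min\{N,\lfloor b/(C\log_2N)\rfloor\}$. For real values, take $M=N$. ∎
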